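# Global Convergence and Limiting Behavior of a Newton-Type Algorithm for Pisarenko's Harmonic Retrieval Method in I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—**Pisarenko's harmonic retrieval (PHR) method obtains the frequencies of noisy sinusoids from a minimum eigenvector of the data covariance matrix. Mathew, Dasgupta, and Reddy gave a Newton-type recursion for such a vector, together with a local convergence theorem. We prove that, for i.i.d. noise of finite nonzero variance, the normalized iterate converges almost surely to the subspace of minimum eigenvectors from every nonzero start that does not depend on future noise. When the noise also has a finite fourth moment and infinite support, we determine the behavior inside this subspace. The iterate follows the exact minimum eigenvector of the sample covariance matrix, even if the eigenvalue gap closes, and has the same limit law. If the subspace has dimension at least three, the tracking error after $k$ samples has exact order $k^{-1/4}$. If it has dimension at least two, the direction of the iterate almost surely has no limit.

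## I. INTRODUCTION

The PHR method [1] reduces the estimation of sinusoidal frequencies to an eigenvector problem. When samples arrive one at a time, it is natural to update the eigenvector recursively. One would then like to know whether the recursion can be trapped, and how much accuracy it loses against an exact eigendecomposition.

Let the data be

$$x(n)=s(n)+v(n),\qquad s(n)=\sum_{p=1}^{P}\beta_p\sin(\omega_pn+\theta_p),\tag{1}$$

where $P\ge1$, the $\beta_p$ are nonzero, the $\omega_p\in(0,\pi)$ are distinct, and $v(n)$ is white noise of variance $\sigma^2$. The phases are fixed; random phases independent of the noise are covered by conditioning. For $N\ge 2P+1$, the asymptotic $N\times N$ covariance matrix is

$$R_x=R_s+\sigma^2I,\qquad (R_s)_{ij}=\tfrac12\sum_p\beta_p^2\cos\omega_p(i-j).\tag{2}$$

Its minimum eigenvectors span the *desired subspace* $\mathcal N=\ker R_s$, of dimension $m=N-2P$.

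Thompson [2] introduced a gradient algorithm for finding a vector in $\mathcal N$, Larimore [3] analyzed it, and Reddy *et al.* [4] proposed a least-squares version. Mathew, Dasgupta, and Reddy [5] then derived a Newton-type recursion that performs one inverse iteration per sample. Their theorem concerns starts sufficiently close to $\mathcal N$. For other starts they gave simulations and an instability argument for the case of an exactly known covariance matrix. Their subsequent eigensubspace algorithm [6] also comes with a local convergence result.

Related recursions occur in total least squares [7], [8], where the minimum eigenvalue is simple. The analysis in [8] replaces sample covariances by their limiting expectations. Among general results, Perron-type theorems [9] show that each solution grows at the rate of some eigenvalue of the limiting matrix, but do not say which one. The noisy power method theorem of Hardt and Price [10] needs perturbations that are small relative to both the eigenvalue gap and the initial overlap with the target. The nonconvergence theorems of [11], [12] concern vanishing step sizes and assume that the noise excites the unstable directions. Here the step does not vanish, and excitation has to be proved. For the batch method, the accuracy of PHR was studied in [13], [14], and the limit theory of sample eigenvectors at a repeated eigenvalue goes back to Anderson [15].

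In this paper, we first remove the closeness condition of [5] for all i.i.d. noise of finite nonzero variance, including discrete noise. The start may be any nonzero function of past data. We then assume a finite fourth moment and, for $m\ge2$, infinite support, and show that the recursion tracks the exact sample minimum eigenvector. For $m\ge2$ this goes beyond convergence to $\mathcal N$, because the gap that singles out this eigenvector tends to zero. We find the limit laws of both the iterate and the tracking error. To our knowledge, neither theorem has been obtained before.

Section II recalls the algorithm. Section III treats global convergence, and Section IV treats the motion inside $\mathcal N$. Section V applies the results to the example of [5], and Section VI concludes. The theorems and lemmas are proved in the Appendix.

## II. THE NEWTON-TYPE ALGORITHM

Put $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$, and define $\mathbf s(n)$ and $\mathbf v(n)$ in the same way. After a starting time $k_0$, the algorithm of [5] is

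$$a(k)=l(k)R^{-1}(k)a(k-1),\tag{3}$$

$$kR(k)=(k-1)R(k-1)+\mathbf x(k)\mathbf x^T(k).\tag{4}$$

The gain $l(k)$ is a positive scalar, so it has no effect on $\bar a(k)=a(k)/\|a(k)\|$.

We index the entries of a vector $b\in\mathbb R^N$ by $0,\dots,N-1$ and identify $b$ with the polynomial $b(z)=\sum_ib_iz^i$. Then $\mathcal N$ consists of the multiples of

$$A(z)=\prod_{p=1}^P(1-2z\cos\omega_p+z^2)\tag{5}$$

of degree less than $N$. Let $\Pi$ be the orthogonal projector onto $\mathcal N$, and note that $\Pi\mathbf s(n)=0$.

Let $\lambda_1(k)\le\dots\le\lambda_N(k)$ be the eigenvalues of $R(k)$. We write $u(k)$ for a unit eigenvector belonging to $\lambda_1(k)$, signed so that $u^T(k)a(k)\ge0$, and $\mathcal N_k$ for the span of the eigenvectors belonging to the $m$ smallest eigenvalues. These are the quantities that the batch method computes.

With $U(j,k)=\sum_{n=j+1}^k[\mathbf x(n)\mathbf x^T(n)-R_x]$, it follows from (4) that

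$$R(k)-R(j)=\frac1k\Big\{U(j,k)-(k-j)\,[R(j)-R_x]\Big\}.\tag{6}$$

Norms are Euclidean or spectral unless indicated. The letters $c,C$ denote positive constants that do not depend on $k$. The symbols $O_p,o_p$ denote orders in probability, $\Rightarrow$ denotes convergence in distribution, and $\mathrm i=\sqrt{-1}$.

## III. GLOBAL CONVERGENCE ANALYSIS

We use two assumptions in this section.

1. *Independent noise:* The $v(n)$ are i.i.d., with mean zero and variance $0<\sigma^2<\infty$.
2. *Causal start:* There is a filtration $\{\mathcal F_k\}$ to which $v$ is adapted, with $\{v(n):n>k\}$ independent of $\mathcal F_k$. The time $k_0\ge1$ is a finite stopping time. The vector $a(k_0)\neq0$ and the symmetric positive definite matrix $R(k_0)$ are $\mathcal F_{k_0}$-measurable.

Thus one may restart at a largest eigenvector of $R_x$, as in the experiment of [5], or at a largest eigenvector of $R(k_0)$.

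The partial sums of $\mathbf s(n)\mathbf s^T(n)-R_s$ are bounded. The remaining terms in an entry of $U$ are sums of $v^2(n)-\sigma^2$, of $v(n)v(n-d)$ with $d\ge1$, and of $v(n)$ with bounded weights. Each is a martingale, and each splits into finitely many sums of independent terms. Hence, with $\hat\sigma^2(k)=k^{-1}\sum_{n=1}^kv^2(n)$,

$$R(k)\to R_x\ \text{ a.s.},\qquad R(k)=R_s+\hat\sigma^2(k)I+O_p(k^{-1/2}).\tag{7}$$

Also $\mathbb E\|U(j,k)\|\le C(k-j)$. If $\mathbb Ev^4(n)<\infty$, Doob's inequality and the law of the iterated logarithm [16] give

$$\mathbb E\max_{j\le i\le k}\|U(j,i)\|^2\le C(k-j),\qquad \|R(k)-R_x\|=O\Big(\sqrt{\tfrac{\log\log k}{k}}\Big)\ \text{ a.s.}\tag{8}$$

For a subspace $V$ with orthogonal projector $\Pi_V$, define

$$\tau(b,V)=\frac{\|b-\Pi_Vb\|}{\|\Pi_Vb\|}\in[0,\infty],\qquad f(k)=\tau(a(k),\mathcal N).\tag{9}$$

A vector in place of $V$ stands for its span. The measure $f(k)$ agrees with that of [5] to within a factor $\sqrt N$. The first lemma is of a standard kind; compare [5, Appendix] and [10, Lemma 2.3].

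**Lemma 1:** Let $B$ be symmetric and positive semidefinite, with an invariant subspace $V$. Suppose its eigenvalues are at least $1$ on $V$ and at most $1-g$ on $V^\perp$, where $0<g\le1$. Let $e=\|B'-B\|\le g/8$.

1. If $\tau(b,V)\le1$, then $\tau(B'b,V)\le(1-g/2)\tau(b,V)+3e\le1$.
2. If $B=I$ on $V$ and $\tau(b,V)\ge1$, then $\|B'b\|\le(1-g/8)\|b\|$.

By part 1, it is enough for $f(k)$ to be at most one at a single sufficiently late time. The next lemma gives this a fixed chance, whatever the present iterate is.

**Lemma 2:** Under Assumptions 1 and 2, there is $c>0$ with the following property. For $K>0$, let $\mathcal G_k$ be the event that $k_0\le k$ and

$$\max_{0\le i<N}|v(k-i)|\le K,\qquad|\hat\sigma^2(k)-\sigma^2|\le\frac{\sigma^2}2,\qquad\|R(k)-R_s-\hat\sigma^2(k)I\|\le k^{-1/3}.$$

Let $\mathcal A_k$ be the event that $f(j)\le1$ for some $j\in[k,k+k^{1/5}]$. Then, for each $K$ and all sufficiently large $k$, we have $\Pr(\mathcal A_k\mid\mathcal F_k)\ge c$ on $\mathcal G_k$.

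This leads to our first main result.

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $N\ge2P+1$.

1. With probability one, $\lim_{k\to\infty}f(k)=0$.
2. The distance to the batch subspace satisfies $\tau(a(k),\mathcal N_k)=O_p(1/k)$.
3. If $\mathbb Ev^4(n)<\infty$, then $f(k)=O(\sqrt{\log\log k/k})$ with probability one.

Causality cannot be dropped. Fix a data record for which $R(k)\to R_x$. By Lemma 1, there is a time $k_1$ after which the condition $f\le1$, once met, persists. For each $n$, choose a unit starting vector whose iterate at time $n$ is orthogonal to $\mathcal N$. Its iterates have $f>1$ on $[k_1,n]$. A limit point of these starting vectors therefore has $f(k)\ge1$ for all $k\ge k_1$. In particular, the ergodicity and richness conditions of [5] cannot by themselves give convergence from every start.

## IV. BEHAVIOR INSIDE THE DESIRED SUBSPACE

For $m=1$, Theorem 1 gives $\bar a(k)-u(k)=O_p(1/k)$. For $m\ge2$, it does not say which vector of $\mathcal N$ the algorithm selects. We add a third assumption, which Gaussian noise satisfies.

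3. *Regular noise:* $\mathbb Ev^4(n)<\infty$ and, if $m\ge2$, the law of $v(n)$ is not supported on a finite set.

There are two new difficulties. The gap $\lambda_2(k)-\lambda_1(k)$ is only of order $k^{-1/2}$. Moreover, $R(k)$ is nearly Toeplitz, so it nearly preserves the classes of symmetric and antisymmetric vectors [17], and the iterate might remain in the class that does not contain $u(k)$. The following lemma overcomes both.

**Lemma 3:** Let $m\ge2$. Under Assumptions 1–3, there is $c>0$ with the following property. For $K,\delta>0$, let $\mathcal G'_k$ be the event that $k_0\le k$ and

$$\max_{0\le i<N}|v(k-i)|\le K,\qquad\|R(k)-R_x\|\le k^{-1/3},\qquad\frac{\lambda_1(k)}{\lambda_2(k)}\le1-\frac{\delta}{\sqrt k}.$$

Then, for each $K$ and $\delta$, all sufficiently large $k$, and every integer $L\in[k^{3/5},2k^{3/5}]$,

$$\Pr\{\tau(a(k+L),u(k))\le1\mid\mathcal F_k\}\ge c\quad\text{on }\mathcal G_k'.$$

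To describe the limits, let $T_d$ have ones where $|i-j|=d$ and zeros elsewhere. Put

$$W=\sum_{d=1}^{N-1}z_dT_d,\qquad\widetilde W(t)=\sum_{d=1}^{N-1}\tilde z_d(t)T_d,\tag{10}$$

where the $z_d$ are standard normal variables and the $\tilde z_d$ are standard Brownian motions, all independent. Let $\xi=\xi(W)$ minimize $b^TWb$ over the unit vectors $b\in\mathcal N$. By Lemma C of the Appendix, $\xi$ is almost surely unique up to sign. Define

$$\Pi_1=\Pi-\xi\xi^T,\qquad H=\Pi_1[W-(\xi^TW\xi)I]\Pi_1,\qquad Y=\int_0^\infty e^{-tH}\Pi_1\widetilde W(t)\xi\,dt.\tag{11}$$

Since $H$ is positive definite on the range of $\Pi_1$, the integral converges. Given $W$, it is a centered Gaussian vector.

**Theorem 2:** Let Assumptions 1–3 hold.

1. The tracking error satisfies
$$k^{1/4}[\bar a(k)-u(k)]\Rightarrow Y.\tag{12}$$
Here $Y=0$ for $m\le2$, $\Pr(Y\ne0)\ge1/2$ for $m=3$, and $Y\ne0$ almost surely for $m\ge4$.
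2. Up to a common sign of the two components,
$$\big(\bar a(k),\ \sqrt k\,(I-\Pi)\bar a(k)\big)\Rightarrow\big(\xi,\ -\sigma^2R_s^{+}W\xi\big),\tag{13}$$
where $R_s^+$ is the pseudoinverse. The same limit holds with $u(k)$ in place of $\bar a(k)$.
3. If $m\ge2$, then with probability one $\bar a(k)\bar a^T(k)$ does not converge, and every point in the support of the law of $\xi\xi^T$ is one of its cluster points.

Thus one inverse iteration per sample has the same first-order error law as an exact eigendecomposition. The law of the selected direction $\xi$ depends only on $N$ and the frequencies. It depends on neither the SNR nor the shape of the noise distribution.

## V. AN EXAMPLE

The simulations of [5] use $N=6$ and the frequencies $0.4\pi$ and $0.48\pi$, so that $m=2$. Whenever $m=2$, the unit vectors $\xi_\pm\propto A(z)(1\pm z)$ form an orthonormal basis of $\mathcal N$.

**Corollary:** Let $m=2$ and let Assumptions 1–3 hold. Up to sign, $\bar a(k)$ converges in distribution to $\xi_+$ or $\xi_-$, each with probability $1/2$, and both are almost surely cluster points. Let $\rho_n$ be the fraction of times $k\le n$ at which $|\xi_+^T\bar a(k)|>|\xi_-^T\bar a(k)|$. Then

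$$\lim_{n\to\infty}\Pr(\rho_n\le t)=\frac2\pi\arcsin\sqrt t,\qquad0\le t\le1.\tag{14}$$

*Proof:* The vector $\xi_+$ is symmetric and $\xi_-$ is antisymmetric, so $\xi_+^TW\xi_-=0$. Hence $\xi=\pm\xi_+$ if $Z(W)=\xi_+^TW\xi_+-\xi_-^TW\xi_-$ is negative, and $\xi=\pm\xi_-$ if it is positive. The centered normal variable $Z(W)$ is nondegenerate because $\xi$ is unique. Theorem 2 now gives the first assertions.

By Theorem 2 and Lemma C, the event counted by $\rho_n$ differs from $\{Z(W_k)<0\}$ with probability tending to zero, where $W_k$ is defined in (22). The two corresponding time fractions therefore differ by $o(1)$ in mean. The sequence $\sqrt kZ(W_k)$ consists of the partial sums of stationary ergodic martingale differences of finite positive variance. The invariance principle and Lévy's arcsine law [18] give (14). ∎

In this example the extra zero of the filter returns indefinitely to the neighborhoods of both $+1$ and $-1$. A single run may nevertheless appear to settle. By (14), one of the two directions is the nearer one for more than 95% of a long record with probability about $0.29$.

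## VI. CONCLUDING REMARKS

For sinusoids in i.i.d. noise of finite nonzero variance, the recursion of [5] reaches the desired subspace from every causal start. Under Assumption 3 it also reproduces the limit law of the batch eigenvector, and its direction converges only when $N=2P+1$.

Two questions remain open. For $m\ge2$, our proof of Theorem 2 does not cover noise with few possible values, such as binary noise, although Theorem 1 does. For $m=2$, we have shown that the tracking error is $o_p(k^{-1/4})$ but have not found its exact order.

## APPENDIX

We prove Lemmas 1 and 2 and Theorem 1 first, and then Lemma 3 and Theorem 2. Three preliminary results, Lemmas A–C, are given where they are needed.

*Proof of Lemma 1:* Write $\tau=\tau(b,V)$. If $\tau\le1$, then $\|b\|\le2\|\Pi_Vb\|$, and so

$$\tau(B'b,V)\le\frac{(1-g)\tau+2e}{1-2e}\le(1-g/2)\tau+3e\le1.$$

In part 2, $\|Bb\|^2\le\frac12[1+(1-g)^2]\|b\|^2\le(1-g/4)^2\|b\|^2$. Adding $e\|b\|$ to $\|Bb\|$ gives the claim. ∎

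Let $I_0,\dots,I_D$ be disjoint compact intervals, each containing $v(n)$ with probability at least $p_0>0$. A *grid* in $\mathbb R^J$ is a set $\prod_{n=1}^J\{v_n^0,\dots,v_n^D\}$ with $v_n^i\in I_i$.

**Lemma A:** If a Borel set $\mathcal S\subset\mathbb R^J$ meets every grid, then $\Pr\{(v(1),\dots,v(J))\in\mathcal S\}\ge p_0^J$.

*Proof:* Draw the $v_n^i$ independently from the noise law conditioned on $I_i$. The resulting grid has one point in each box $I_{i_1}\times\dots\times I_{i_J}$. That point lies in $\mathcal S$ with probability at most $p_0^{-J}\Pr(\mathcal S\cap\text{box})$. These probabilities add up to at least one, and the boxes are disjoint. ∎

In the next two proofs, fix $g>0$ such that $\lambda/(\lambda+\gamma)<1-g$ for all $0<\lambda\le3\sigma^2/2$, where $\gamma$ is the least positive eigenvalue of $R_s$.

*Proof of Lemma 2:* Take distinct points $\nu_0,\nu_1$ in the support of the noise. The average of $[2s(n)+\nu_0+\nu_1]^2$ over a long block tends to a positive limit, uniformly in the phases. Hence there are an integer $n_0$ and small disjoint compact intervals $I_0,I_1$, centered at $\nu_0,\nu_1$, with the following property. Whatever the phases, every block of $n_0$ consecutive times contains an $n$ such that

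$$2s(n)+v^0+v^1\ne0\qquad\text{for all }v^0\in I_0,\ v^1\in I_1.\tag{15}$$

Put $J=2Pn_0+2N$ and $L=\lfloor k^{1/5}\rfloor$. Call $w=(v(k+1),\dots,v(k+J))$ the *window* and the later noise the *future*. A future is *good* if its first $N-1$ samples are at most $K_0$ in modulus and $\sum_{J<i\le L}v^2(k+i)\le K_0L$. Fix $K_0$ so that this has probability at least $1/2$.

We claim that for large $k$, for every past in $\mathcal G_k$ and every good future, each grid contains a window for which $\mathcal A_k$ occurs. Lemma A and independence then prove the lemma with $c=p_0^J/2$.

Suppose the claim fails along a sequence $k\to\infty$. Passing to a subsequence, we may assume convergence of $\bar a(k)$, of $\lambda=\hat\sigma^2(k)$, of the grid, of the $N-1$ noise samples on each side of the window, and of the phases at time $k$ modulo $2\pi$. Put

$$B=\lambda(R_s+\lambda I)^{-1},\qquad B_j(w)=\lambda R^{-1}(k+j),\qquad b_j(w)=B_j(w)\cdots B_1(w)\bar a(k).$$

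Let $B_*$ and $b$ be the limits of $B$ and $\bar a(k)$. By (6), $\|B_j(w)-B\|\le Ck^{-1/3}$ for $j\le L$. Since $\mathcal A_k$ fails on the whole grid, Lemma 1 gives

$$\|b_j(w)\|\le(1-g/8)^j,\qquad j\le L.\tag{16}$$

In the limit $\|B_*^jb\|\le(1-g/8)^j$ for all $j$, so the unit vector $b$ is orthogonal to $\mathcal N$.

Let $q(z)=A(z)(1+z)^{m-1}$. Then $q\in\mathcal N$, and all $N-1$ zeros of $q$ lie on the unit circle. Since $Bq=q$, $\|B\|=1$, and $Lk^{-1/3}\to0$, we have $q^TB_L(w)\cdots B_j(w)\to q^T$ uniformly in $j$.

For grid points $w,w'$, let $D_j$ be the difference between the corresponding values of $(k+j)R(k+j)$. These matrices are uniformly bounded. Telescoping and the formula for a difference of inverses give

$$kq^T[b_L(w)-b_L(w')]=-\sum_{j=1}^L\frac{k}{\lambda(k+j)}\,q^TB_L(w)\cdots B_j(w)D_jb_j(w').$$

By (16), the left side tends to zero and dominated convergence applies on the right. Thus the limiting matrices $D_j$ satisfy

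$$\sum_{j\ge1}q^TD_jB_*^jb=0.\tag{17}$$

Write $\sum_{j\ge0}B_*^jb=\sum_\mu y_\mu$, where the $y_\mu\perp\mathcal N$ are nonzero eigenvectors of $B_*$ with distinct eigenvalues $\mu\in(0,1)$. There are at least one and at most $2P$ of them. Move the time origin to $k$ and use the limiting data. Interchanging sums in (17) shows that

$$F=\sum_{n=1}^{J+N-1}\sum_\mu\mu^n\,[q^T\mathbf x(n)]\,[y_\mu^T\mathbf x(n)]$$

is constant on the limiting grid. Define

$$\phi_{\mu,d}=\sum_{i=0}^{N-1-d}\mu^i\,(q_iy_{\mu,i+d}+q_{i+d}y_{\mu,i}),\qquad0\le d<N.$$

For $d\ge1$ and $N\le n\le J$, the coefficient of $x(n)x(n-d)$ in the quadratic polynomial $F$ is $\sum_\mu\mu^n\phi_{\mu,d}$. A mixed second difference on the grid shows that this coefficient is zero. A nontrivial sum of at most $2P$ exponentials with distinct positive bases has fewer than $2P$ real zeros. Hence $\phi_{\mu,d}=0$ for $d\ge1$.

For $N\le n\le J-N+1$, the sample $x(n)$ now enters $F$ only through $\frac12x^2(n)\sum_\mu\mu^n\phi_{\mu,0}$. By (15), the two grid values of $x^2(n)$ differ for at least $2P$ such $n$. Hence $\phi_{\mu,0}=0$ as well.

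Fix $\mu$ and put $r=\sqrt\mu$. The coefficient of $z^{\pm d}$ in $q(rz)y_\mu(r/z)+q(r/z)y_\mu(rz)$ is $r^d\phi_{\mu,d}$. This Laurent polynomial therefore vanishes, that is,

$$q(\zeta)\,y_\mu(\mu/\zeta)=-q(\mu/\zeta)\,y_\mu(\zeta).\tag{18}$$

At a zero $\zeta$ of $q$ we have $|\mu/\zeta|<1$, so $q(\mu/\zeta)\ne0$. Thus $q$ divides $y_\mu$. Since $q$ has degree $N-1$, the vector $y_\mu$ is a scalar multiple of $q$. This contradicts $0\ne y_\mu\perp\mathcal N$. ∎

*Proof of Theorem 1:* The passage from a fixed chance of escape to almost sure escape follows a familiar pattern; see [11].

Let $\mathcal E$ be the event that $f(k)\not\to0$. Let $\Omega_k$ be the event that $k_0\le k$ and $\sigma^2\|R^{-1}(j)-R_x^{-1}\|\le g/8$ for all $j\ge k$. By (7), $\Pr(\Omega_k)\to1$. On $\Omega_k\cap\mathcal A_k$, Lemma 1 gives, for all large $j$,

$$f(j)\le(1-g/2)f(j-1)+3\sigma^2\|R^{-1}(j)-R_x^{-1}\|\le1.\tag{19}$$

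So $f(j)\to0$ almost surely on that event, and $\Pr(\mathcal E\cap\mathcal A_k)\to0$.

Suppose $\Pr(\mathcal E)>0$. Choose $\mathcal E_k\in\mathcal F_k$ with $\Pr(\mathcal E\triangle\mathcal E_k)\to0$. By (7), we can choose $K$ so that $\Pr(\mathcal G_k)\ge1-\Pr(\mathcal E)/2$ for large $k$. Lemma 2 then gives

$$\Pr(\mathcal E\cap\mathcal A_k)\ge c\Pr(\mathcal E_k\cap\mathcal G_k)-o(1)\ge\tfrac c2\Pr(\mathcal E)-o(1),$$

a contradiction. This proves part 1. Part 3 follows from (19) and (8).

For part 2, take $V=\mathcal N_k$, $B=\lambda_m(k)R^{-1}(k)$, and $B'=\lambda_m(k)R^{-1}(j)$ for $k/2\le j\le k$. By (7) and part 1, almost surely for all large $k$, Lemma 1 applies and $\tau(a(\lceil k/2\rceil),\mathcal N_k)\le1$. Iterating and using (6),

$$\tau(a(k),\mathcal N_k)\le(1-g/2)^{k/2-1}+\frac Ck\sum_{0\le i\le k/2}(1-g/2)^i\big(\|U(k-i,k)\|+i\big).$$

The sum has bounded expectation, which proves part 2. ∎

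For Lemma 3 we need changes of the data that move the iterate but leave all later covariance matrices unchanged. Complex samples provide them.

For $w\in\mathbb C^J$, extended by zeros to the left, let $\mathbf w(n)=[w(n),\dots,w(n-N+1)]^T$. For a real symmetric matrix $S$, put

$$S_j=S+\sum_{n=1}^j\mathbf w(n)\mathbf w^T(n),\qquad M(S,w)=S_J^{-1}\cdots S_1^{-1},$$

with no complex conjugation. Call $w$ a *loop* if its last $N-1$ entries vanish and $S_J=S$. This property does not depend on $S$, and complex multiples of loops are loops.

**Lemma B:** There are integers $J,C_0$, depending only on $N$, with the following property. If $\kappa\ge2$, $I\le S\le\kappa I$, and $\ell,b$ are real unit vectors, then some loop $w\in\mathbb C^J$ with $\|w\|^2\le1/(2N)$ satisfies

$$|\ell^TM(S,w)b|\ge\kappa^{-C_0}.$$

*Proof:* *Step 1: a reference matrix.* Let $h=(1,\chi,0,\dots,0)$ have length $N+1$, where $\chi>0$. Then

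$$\Theta:=\sum_n\mathbf h(n)\mathbf h^T(n)=(1+\chi^2)I+\chi T_1.$$

For $r=1,\dots,N$, its orthonormal eigenvectors $y_r$ have entries proportional to $\sin[\pi r(i+1)/(N+1)]$. Its eigenvalues are

$$\vartheta_r=(1+\chi e^{\mathrm i\pi r/(N+1)})(1+\chi e^{-\mathrm i\pi r/(N+1)})>0.$$

For $r\ne r'$, the ratios $\mu_{rr'}=\vartheta_r/\vartheta_{r'}$ are nonconstant rational functions of $\chi$. They are pairwise different, as their zeros and poles show. Also $y_{r,0}y_{r',0}\ne0$. We can therefore fix $\chi$ so that these ratios are distinct, differ from one, and satisfy

$$\psi_{rr'}:=\sum_i\mu_{rr'}^i\,y_{r,i}\,y_{r',i}\ne0.$$

*Step 2: loops at $\Theta$.* Let $J_1=N^2+2N-1$. For $1\le n\le N^2$ and $\epsilon\ge0$, let $\eta\in\mathbb C^{J_1}$ have the entry $\sqrt\epsilon$ at position $n$, the entry $\mathrm i\sqrt\epsilon$ at position $n+N$, and zeros elsewhere. This is a loop. Its only effect is to add $\epsilon$ to the $i$th diagonal entry of $S_j$ when $n+i\le j<n+i+N$. The derivative of $\ell^TM(\Theta,\eta)b$ at $\epsilon=0$ is

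$$-\sum_{r,r'}(y_r^T\ell)(y_{r'}^Tb)\,\vartheta_r^{-J_1-1}\,\psi_{rr'}\,(1+\mu_{rr'}+\dots+\mu_{rr'}^{N-1})\,\mu_{rr'}^n.$$

Suppose this vanishes for all $n\le N^2$. A Vandermonde argument gives $(y_r^T\ell)(y_{r'}^Tb)=0$ whenever $r\ne r'$. Then $\ell$ and $b$ are multiples of the same $y_r$, and $\ell^TM(\Theta,0)b\ne0$. In all cases, some loop $\eta$ of this form has $\ell^TM(\Theta,\eta)b\ne0$.

By compactness and continuity, there are a finite family of such loops and a constant $c_0\in(0,1]$ such that

$$\max_\eta|\ell^TM(\Theta',\eta)b|\ge c_0\|\ell\|\|b\|\tag{20}$$

for all real $\ell,b$ and all real symmetric $\Theta'$ with $\|\Theta'-\Theta\|\le c_0$.

*Step 3: a large loop at $S$.* Put $t=\kappa/c_0$, and let $w=\sqrt t\,(h,\eta,\mathrm ih)$ be the concatenation, of length $J=J_1+2N+2$. It takes $S$ to $S+t\Theta$, performs a loop there, and returns to $S$. Every $S_j$ is real and satisfies $I\le S_j\le CtI$. Moreover,

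$$M(S,w)=t^{-J_1}M_2\,M(\Theta+S/t,\eta)\,M_1.$$

The real matrices $M_1,M_2$ do not depend on $\eta$, and their singular values are at least $(Ct)^{-N-1}$. Apply (20) to $M_2^T\ell$ and $M_1b$. For some $\eta$ in the family, $|\ell^TM(S,w)b|\ge ct^{-J}$.

*Step 4: shrinking the loop.* Form the $S_j$ from the loop $\zeta w$, where $\zeta\in\mathbb C$. The function

$$\Lambda(\zeta)=\ell^TM(S,\zeta w)b\,\prod_{j=1}^J\det S_j$$

is a polynomial of degree at most $2NJ$, and $|\Lambda(1)|\ge ct^{-J}$. Let $\varrho=1/(\sqrt{2N}\|w\|)$, so that $ct^{-1/2}\le\varrho\le1$. The maximum principle, applied to the reversed polynomial, yields a point with $|\zeta|=\varrho$ and $|\Lambda(\zeta)|\ge\varrho^{2NJ}|\Lambda(1)|$.

At that point $\|S_j-S\|\le1/2$, so $0<|\det S_j|\le(\kappa+1)^N$. Dividing by the determinants proves the lemma, since all constants depend only on $N$. ∎

*Proof of Lemma 3:* Take $J,C_0$ from Lemma B, and put $J'=J+N-1$, $C_1=2C_0+1$, and $D=8(C_1+1)$. Since the noise has infinite support, there are intervals $I_0,\dots,I_D$ as in Lemma A.

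The window now has length $J'$. Call a future good if its first $N-1$ samples are at most $K_0$ in modulus and

$$\|U(k+J'+N-1,k+j)\|\le K_0\sqrt L\qquad\text{for }J'+N\le j\le L.$$

By (8), we can fix $K_0$ so that this has probability at least $1/2$. Fix a past in $\mathcal G_k'$ and a good future. All estimates below are uniform in these choices.

Replace the data $x(k+1),\dots,x(k+J')$ by a complex vector $z$ with $\|z\|_\infty\le k^{1/8}$. By (6), $\|R(k+j)-R(k)\|\le Ck^{-7/10}$ for $j\le L$. Put

$$B=\lambda_1(k)R^{-1}(k),\qquad B_j(z)=\lambda_1(k)R^{-1}(k+j).$$

Then $\|B\|=1$ and $\|B_j(z)-B\|\le Ck^{-7/10}$. Since $Lk^{-7/10}\to0$, every product of consecutive factors $B_j(z)$ differs by $o(1)$ from the corresponding power of $B$. In particular,

$$\Phi(z)=u^T(k)B_L(z)\cdots B_1(z)\bar a(k)$$

is holomorphic and bounded by $2$ on this polydisc.

Now let $z$ consist of $N-1$ zeros followed by a loop $w$ with $\|w\|^2\le1/(2N)$. The factors $B_j(z)$ with $j<N$ or $j>J'$ are real and do not depend on $w$. Hence

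$$\Phi(z)=\ell^TM(S,w)b\,\prod_{j=N}^{J'}[(k+j)\lambda_1(k)],$$

where

$$S=(k+N-1)R(k+N-1),\qquad\ell=B_{J'+1}\cdots B_Lu(k),\qquad b=B_{N-1}\cdots B_1\bar a(k).$$

For large $k$ we have $I\le S\le k^2I$, $\|\ell\|\ge1/2$, and $\|b\|\ge c$, and the scalar factors exceed one. Lemma B gives

$$\max_{\|z\|_\infty\le1}|\Phi(z)|\ge k^{-C_1}.\tag{21}$$

Let $\Phi_D$ be the Taylor polynomial of $\Phi$ at zero of total degree $D$. By Cauchy's estimate, $\Phi-\Phi_D=O(k^{-C_1-1})$ on every fixed bounded set. The data values corresponding to a grid are uniformly bounded, and in each coordinate they form $D+1$ uniformly separated nodes. Lagrange interpolation in each coordinate gives

$$\max_{\|z\|_\infty\le1}|\Phi_D(z)|\le C\max_{\rm grid}|\Phi_D|.$$

Together with (21), this shows that every grid contains a real window with $|\Phi|\ge ck^{-C_1}$.

For that window, apply Lemma 1 with $V$ spanned by $u(k)$ and $g=\delta k^{-1/2}$. If $\tau(a(k+j),u(k))>1$ for all $j<L$, then $|\Phi|\le\exp(-\delta k^{1/10}/8)$, which is impossible for large $k$. So $\tau\le1$ at some time, and this persists up to time $k+L$. Lemma A proves the assertion with $c=p_0^{J'}/2$, which depends on neither $K$ nor $\delta$. ∎

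The last preliminary result describes the batch eigenvector by the perturbation method of [15]. Define

$$W_k=\frac1{\sigma^2\sqrt k}\sum_{d=1}^{N-1}T_d\sum_{n=1}^kv(n)v(n-d).\tag{22}$$

The vectors $(v(n)v(n-d))_{1\le d<N}$ are stationary ergodic martingale differences with covariance $\sigma^4I$. Their normalized partial sums converge to Brownian motion [18]. In particular, $W_k\Rightarrow W$.

**Lemma C:** The least eigenvalue of $\Pi W\Pi$ on $\mathcal N$ is almost surely simple. Under Assumptions 1–3, $u(k)=\pm\xi(W_k)+o_p(1)$ and

$$\sqrt k\,(I-\Pi)u(k)=-\sigma^2R_s^+W_ku(k)+o_p(1).\tag{23}$$

The projector $\widehat\Pi$ onto $\mathcal N_k$ satisfies $\widehat\Pi=\Pi+O_p(k^{-1/2})$ and

$$\sqrt k\,\widehat\Pi[R(k)-\hat\sigma^2(k)I]\widehat\Pi=\sigma^2\Pi W_k\Pi+o_p(1).\tag{24}$$

*Proof:* For real vectors $b,b'$,

$$\operatorname{Re}\big[b(e^{\mathrm i\theta})\overline{b'(e^{\mathrm i\theta})}\big]=\sum_{d=0}^{N-1}(b^TT_db')\cos d\theta.\tag{25}$$

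The least eigenvalue is a concave function of $(z_d)$, so it is differentiable almost everywhere. At a point of differentiability, every unit minimizer $b$ gives the same gradient $(b^TT_db)_d$. By (25), all unit minimizers then have the same modulus on the unit circle.

Suppose $b,b'$ were orthonormal minimizers. Applying the last statement also to $(b+b')/\sqrt2$ gives $|b|=|b'|$ and $\operatorname{Re}(b\overline{b'})=0$ on the circle. Thus $b^2(z)+b'^2(z)\equiv0$, which is impossible for nonzero real polynomials. This proves simplicity.

For $b\in\mathcal N$ we have $\mathbf s^T(n)b=0$. In the $i$th entry of $\sum_{n\le k}\mathbf s(n)\mathbf v^T(n)b$, the coefficient of an interior sample $v(n')$ is $\sum_jb_js(n'+j-i)=0$. Only boundary terms remain, and so

$$[R(k)-R_s-\hat\sigma^2(k)I]\,\Pi=\sigma^2k^{-1/2}W_k\Pi+O_p(1/k).\tag{26}$$

The bound on $\widehat\Pi-\Pi$ follows from (7) and the Davis–Kahan theorem [19], which bounds the change in a spectral projector by a constant times the perturbation divided by the gap. Hence $\widehat\Pi R_s\widehat\Pi=O_p(1/k)$, and (24) follows from (7) and (26). Simplicity then gives $u(k)=\pm\xi(W_k)+o_p(1)$.

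Finally, apply $R_s^+$ to $[R(k)-\lambda_1(k)I]u(k)=0$. Both $(I-\Pi)u(k)$ and $\lambda_1(k)-\hat\sigma^2(k)$ are $O_p(k^{-1/2})$, so (7) and (26) yield (23). ∎

*Proof of Theorem 2:* For $m=1$, the assertions follow from Theorem 1 and Lemma C. Let $m\ge2$.

*Step 1: capture.* Given $\epsilon>0$, choose $n_1$ with $(1-c)^{n_1}<\epsilon$, where $c$ comes from Lemma 3. Put $L=\lceil k^{3/5}\rceil$ and $k_r=k-(r+2)L$ for $1\le r\le n_1$.

By Lemma C, $\sqrt k[1-\lambda_1(k)/\lambda_2(k)]$ has an almost surely positive limit in distribution. We can therefore choose $K,\delta$ so that, for large $k$, the events $\mathcal G'_k,\mathcal G'_{k_1},\dots,\mathcal G'_{k_{n_1}}$ all hold with probability at least $1-\epsilon$. By (6) and (8), with probability tending to one,

$$\|R(j)-R(k)\|\le k^{-2/3}\qquad\text{for }k_{n_1}\le j\le k.\tag{27}$$

Apply Lemma 3 successively on the disjoint blocks $(k_r,k_r+L]$. For large $k$, outside an event of probability $3\epsilon$, all the preceding events hold and $\tau(a(k_r+L),u(k_r))\le1$ for some $r$. In Steps 1 and 2 we work outside this exceptional event.

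Put $g=\delta k^{-1/2}$, and iterate Lemma 1 with $B=\lambda_1(k_r)R^{-1}(k_r)$. At least $L$ steps separate $k_r+L$ from $k-L$. Hence

$$\tau(a(j),u(k_r))\le e^{-gL/2}+Ck^{-2/3}/g\qquad\text{for }k-L\le j\le k.$$

By (27) and the Davis–Kahan theorem, the angle between the lines of $u(k_r)$ and $u(k)$ is $O(k^{-1/6})$. Thus

$$\tau(a(j),u(k))\le Ck^{-1/6},\qquad k-L\le j\le k.\tag{28}$$

*Step 2: the limit (12).* Write

$$u=u(k),\quad\lambda=\lambda_1(k),\quad Q=I-uu^T,\quad B=\lambda R^{-1}(k),\quad B_j=\lambda R^{-1}(j),$$

and let $y(j)=Qa(j)/[u^Ta(j)]$. For $k-L<j\le k$, (3) gives

$$y(j)=\frac{By(j-1)+Q(B_j-B)[u+y(j-1)]}{1+u^T(B_j-B)[u+y(j-1)]}.$$

The denominator is positive, so $u^Ta(j)$ keeps its sign. By (27) and (28),

$$y(j)=By(j-1)+Q(B_j-B)u+O(k^{-5/6}).$$

By (6), (8), and (27), uniformly in these $j$,

$$(B_j-B)u=R^{-1}(j)[R(k)-R(j)]u=\frac{BU(j,k)u}{\lambda k}+O_p(k^{-9/10}).$$

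Every term of the recursion for $y$ lies in the range of $Q$, and $\|BQ\|\le1-g$. Summing the recursion, with $X_k(t)=k^{-1/4}U(k-\lfloor t\sqrt k\rfloor,k)$, we obtain

$$k^{1/4}y(k)=\frac1{\lambda\sqrt k}\sum_{i=0}^{L-1}B^{i+1}Q\,X_k(i/\sqrt k)\,u+O_p(k^{-1/12}).\tag{29}$$

Put $t=i/\sqrt k$. We have $\|B^iQ\|\le e^{-\delta t}$ and, by (8), $\mathbb E\|X_k(t)\|\le C\sqrt t$. The terms with $t\notin[1/t_0,t_0]$ are therefore negligible in probability when first $k$ and then $t_0$ tend to infinity.

On $[1/t_0,t_0]$, (24) gives uniformly $B^{i+1}Q=e^{-tH}\Pi_1+o_p(1)$, where $H$ and $\Pi_1$ are evaluated at $W_k$. Also $u=\pm\xi(W_k)+o_p(1)$. Since $\Pi\mathbf s(n)=0$ and $\Pi_1\xi=0$,

$$\Pi_1X_k(t)\xi=\sigma^2\Pi_1\widetilde W_k(t)\xi$$

up to boundary terms of expected norm $O(k^{-1/4})$, where

$$\widetilde W_k(t)=\frac1{\sigma^2k^{1/4}}\sum_{d=1}^{N-1}T_d\sum_{n=k-\lfloor t\sqrt k\rfloor+1}^kv(n)v(n-d).$$

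On $[0,t_0]$ this process converges to $\widetilde W$, and for large $k$ it is independent of $\mathcal F_{k-L}$. On the other hand, $W_k=W_{k-L}+o_p(1)$ and $u=\bar a(k-L)+o_p(1)$. Thus $W_k$ and the sign of $u$ are asymptotically independent of $\widetilde W_k$. The sign has no effect on the limit law, because $\widetilde W$ and $-\widetilde W$ have the same law.

The sum in (29) is now a Riemann sum for (11), and $\lambda\to\sigma^2$. Since $\epsilon$ is arbitrary, $k^{1/4}y(k)\Rightarrow Y$. Finally, $\bar a(k)-u=y(k)+O(\|y(k)\|^2)$, which proves (12).

*Step 3: nondegeneracy.* Integration by parts gives

$$Y=\sum_{d=1}^{N-1}\int_0^\infty H^+e^{-tH}\Pi_1T_d\,\xi\;d\tilde z_d(t).$$

Given $W$, this vector is almost surely nonzero if some $\Pi_1T_d\xi$ is nonzero, and it is zero otherwise.

Reversal of the entries commutes with $\Pi$ and with every $T_d$. By simplicity, $\xi$ is symmetric or antisymmetric. By (5), these two classes in $\mathcal N$ have dimensions $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.

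If the class of $\xi$ has dimension one, then $\Pi T_d\xi$ is a multiple of $\xi$, and $Y=0$. Otherwise, take a unit vector $b\perp\xi$ in the same class. The function $b(e^{\mathrm i\theta})\overline{\xi(e^{\mathrm i\theta})}$ is real and not identically zero. By (25), $b^TT_d\xi\ne0$ for some $d\ge1$, so $Y\ne0$ almost surely.

This settles $m=2$ and $m\ge4$. For every $m\ge2$, the vectors $\xi(W)$ and $\xi(-W)$ are orthogonal and have the same law. For $m=3$ they cannot both lie on the antisymmetric line, so $\Pr(Y\ne0)\ge1/2$.

*Step 4: the limit (13).* Lemma C gives (13) for $u(k)$. Let $\Delta=\bar a(k)-u(k)$, which is $o_p(1)$ by Step 2. Then

$$\|(I-\Pi)\Delta\|\le\|(I-\widehat\Pi)\bar a(k)\|+\|\widehat\Pi-\Pi\|\,\|\Delta\|=o_p(k^{-1/2})$$

by Theorem 1 and Lemma C. Hence (13) also holds for $\bar a(k)$.

*Step 5: cluster points.* We use mixing in the sense of Rényi [20]. The limit $W_k\Rightarrow W$ is unchanged by conditioning on an event of positive probability in any fixed $\mathcal F_j$. By approximation, the same is true for every event of positive probability in $\sigma(\bigcup_j\mathcal F_j)$.

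Let $\mathcal O$ be an open set with $\Pr(\xi\xi^T\in\mathcal O)>0$. Let $\mathcal E_n$ be the event that $\bar a(k)\bar a^T(k)\notin\mathcal O$ for all $k\ge\max(n,k_0)$. If $\Pr(\mathcal E_n)>0$, then $\bar a(k)=\pm\xi(W_k)+o_p(1)$ implies

$$\liminf_{k\to\infty}\Pr\{\bar a(k)\bar a^T(k)\in\mathcal O\mid\mathcal E_n\}\ge\Pr(\xi\xi^T\in\mathcal O)>0.$$

This contradicts the definition of $\mathcal E_n$. Letting $n$ range over the integers and $\mathcal O$ over a countable base proves the statement about cluster points.

The support of $\xi\xi^T$ contains at least two points, because $\xi(W)\perp\xi(-W)$ and these vectors have the same law. Hence $\bar a(k)\bar a^T(k)$ almost surely has no limit. ∎
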